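# The expected loss of grid discretizations confined to a convex support: lower bounds and convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract** A grid discretization rounds each coordinate of a random vector separately, to a node lying in the closure of that coordinate's cell. If a stochastic program is defined only on the support of its data, the rounded vector has to stay in the support. We study the cost of this requirement when the support is a convex body in $\mathbb R^k$ and the density on it lies between two positive constants. First, the usual convergence rate is shown to survive in the plane. Second, ellipsoids are classified: the least Wasserstein error with $n$ atoms has order $n^{-1/k}$, equals $\exp(-\Theta(\sqrt{\log n}))$, or does not tend to zero. Third, for $k\ge3$, convergence is shown to fail for an open dense set of linear images of every $C^2$ body with positive curvature. Finally, the results are transferred to the minimax expected loss of two-stage Lipschitz problems. A linear program is also constructed for which every grid discretization is infeasible or causes a loss bounded away from zero.

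**Keywords** Stochastic programming · Expected loss · Grid discretization · Quantization · Lower bounds

## 1 Introduction

Stochastic programs with continuous data are usually solved after the distribution has been replaced by a discrete one. A simple way to do so is to discretize each coordinate on its own. We ask whether this can be done accurately without producing scenarios that cannot occur.

### 1.1 Expected loss

Consider the problem
$$\min_{x\in\mathcal X}\mathbb E_P\,g(x,\xi),\tag{1}$$
where $P$ has support $S\subset\mathbb R^k$ and $g(x,\xi)$ is the optimal value of a second-stage problem. When $P$ is replaced by $\Pi$, the *expected loss* is
$$\eta_\Pi=\sup_{\tilde x}\mathbb E_P\,g(\tilde x,\xi)-\min_{x\in\mathcal X}\mathbb E_P\,g(x,\xi),$$
where $\tilde x$ runs through the solutions of the discretized problem. We put $\eta_\Pi=\infty$ if that problem has no solution with a finite value.

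If every $g(x,\cdot)$ is $K$-Lipschitz on $S$ in the $l_1$ norm and $\Pi(S)=1$, then
$$\eta_\Pi\le2K\,d_W(P,\Pi),\qquad d_W(P,\Pi)=\sup_{h\text{ is 1-Lipschitz}}|\mathbb E_Ph-\mathbb E_\Pi h|\tag{2}$$
(Pflug 2001). The condition $\Pi(S)=1$ matters, because relatively complete recourse guarantees feasibility only on $S$.

### 1.2 Discretization

For a compactly supported density, the best $n$-atom approximation has error of order $n^{-1/k}$ (Graf and Luschgy 2000). Pflug and Pichler (2026) give corresponding bounds for scenario trees. The atoms of these approximations need not form a grid.

Šmíd (2009) extends (2) to multistage problems and works with *grid discretizations*, which are induced by products of regular scalar quantizers in the terminology of Gersho and Gray (1992). He shows that their error is exactly the sum of the marginal errors. His Theorem 1 constructs grids with error $O(n^{-1/k+1/(ka)})$ when the tails have order $|x|^{-a}$, $a>1$, and the proof of his Theorem 3 inserts these grids into the stochastic program.

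His assumptions (b) and (c) make the program well defined and Lipschitz only on the support, whereas the grids are built from the marginals alone. One would therefore like to strengthen his Theorem 1 by keeping the atoms in the support. We show that this is possible for convex bodies in the plane and, in general, impossible from dimension three on.

Let the density on $S$ lie between two positive constants, and let $e_n$ be the infimum of the errors of grid discretizations with at most $n$ atoms, all in $S$. For an ellipsoid $S=\{x:x^\top Ax\le1\}$, call the coordinate $i$ *coupled* if $A_{ij}\neq0$ for some $j\ne i$. We obtain the following complete classification.

| Ellipsoid | Behavior of $e_n$ |
|---|---|
| $k\le2$, or no coupled coordinates | $\Theta(n^{-1/k})$ |
| $k\ge3$, exactly two coupled coordinates | $\exp(-\Theta(\sqrt{\log n}))$ |
| at least three coupled coordinates | $\inf_ne_n>0$ |

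In particular, convergence fails for some ellipsoids arbitrarily close to a ball. We know of no earlier lower bound for this problem beyond the general bound $cn^{-1/k}$. A question of the same kind, for entrywise thresholding of positive definite matrices, is studied by Guillot and Rajaratnam (2012).

Several ingredients have precedents. Chains of axis-parallel chords of a convex curve appear in John (1941). Section 3 uses an implication graph like that of Aspvall et al. (1979) for 2-satisfiability. Section 4 rests on the growth of sets under the relation $x^2-2\rho xy+y^2=\text{const}$, a phenomenon going back to Elekes and Rónyai (2000). Bays and Zou (2024) prove growth when the size of the parameter set is any fixed power of the size of the set acted on. We need well-separated points, and sets superpolynomially larger than the parameter set, so we give a direct argument which uses the density of our parameters.

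## 2 Admissible grid discretizations

We assume throughout that

(a) $S\subset\mathbb R^k$ is compact and convex, with nonempty interior;

(b) $P$ has a density which vanishes outside $S$ and lies between two positive constants on $S$.

The projection of $S$ on the $i$-th axis is denoted $S_i$. The letters $c,C$ denote positive constants which may depend on $P$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$.

**Definition 1** A *rounding* is a map $f(x)=(f_1(x_1),\dots,f_k(x_k))$ given by *cuts* $-\infty=c_{i,0}<\dots<c_{i,m_i}=\infty$ and real *nodes* $x_{i,j}$ such that
$$c_{i,j-1}\le x_{i,j}\le c_{i,j},\qquad f_i=x_{i,j}\ \text{ on the cell }[c_{i,j-1},c_{i,j}).\tag{3}$$
The distribution $\Pi=P\circ f^{-1}$ is a *grid discretization* of $P$. We call $f$ and $\Pi$ *admissible* if $\Pi(S)=1$.

Apart from admissibility, this is Definition 4 of Šmíd (2009) with the empty cells discarded. By (a) and (b), $f$ is admissible exactly when every product of open cells which meets the interior of $S$ is mapped into $S$.

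**Definition 2** Let $e_n$ be the infimum of $d_W(P,\Pi)$ over the admissible grid discretizations with at most $n$ atoms of positive probability. The *mesh* $\delta(f)$ is the least $\delta$ such that, for each $i$, every point of $S_i$ is within $\delta$ of a node of $f_i$.

Permuting, shifting, rescaling or reflecting the coordinates changes $e_n$ by at most a constant factor. We use these operations freely.

**Lemma 1** *If $f$ is admissible and $\Pi$ has at most $n$ atoms, then*
$$d_W(P,\Pi)\ge c\max\{n^{-1/k},\delta(f)^{k+1}\}.$$

*Proof* The balls of radius $cn^{-1/k}$ around the atoms carry at most half of the mass of $P$. Taking for $h$ the distance to the set of atoms gives the first bound.

Next, let $p\in S$ be such that $p_i$ has distance $\delta=\delta(f)$ from the nodes of $f_i$. Some node lies in $S_i$, so $\delta\le C$. The distance of $x_i$ to the nodes vanishes on the atoms. It is at least $\delta/2$ on $p+c\delta(S-p)\subset S$, which has probability at least $c\delta^k$. □

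Call $p\in\partial S$ *regular* if $\partial S$ is a $C^1$ hypersurface near $p$, and let $\nu(p)$ be an outer normal there. The next lemma says that two coordinates cannot both be rounded outwards.

**Lemma 2** *Let $f$ be admissible, $p$ regular, $i\ne j$ and $\nu_i(p)\neq0$. Suppose that $p_i,p_j$ are not cuts and that $p_l$ is a node of $f_l$ for every $l\notin\{i,j\}$. Then*
$$\nu_i(p)\,(f_i(p_i)-p_i)+\nu_j(p)\,(f_j(p_j)-p_j)\le0.\tag{4}$$

*Proof* A small change of $p_i$ moves $p$ into the interior of $S$ without changing $f_i(p_i)$. By (3), still smaller changes move each $p_l$, $l\notin\{i,j\}$, into an open cell whose node is $p_l$. Hence the point $p^*$ with coordinates $f_i(p_i)$, $f_j(p_j)$ and $p_l$ lies in $S$. Now (4) is the inequality $\nu(p)\cdot(p^*-p)\le0$. □

Our constructions use *rounding towards zero* onto a finite set $X\ni0$. It sends $t$ to the point of $X$ nearest to $t$ among those between $0$ and $t$. Except at finitely many points, it has the form (3).

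**Lemma 3** *Let $E\subset\mathbb R^2$ be compact and convex, with $0\in E$ and projections $E_1,E_2$. Let $\alpha(x)$ be the point of $\{y:(x,y)\in E\}$ nearest to $0$, and define $\alpha^*(y)$ symmetrically. Let $X,Y$ be finite sets containing $0$ such that*
$$\alpha(X\cap E_1)\subset Y,\qquad\alpha^*(Y\cap E_2)\subset X.$$
*Then rounding towards zero onto $X\times Y$ maps $E$ into $E$.*

*Proof* Let $(x,y)\in E$ be rounded to $(sx,ty)$, where $s,t\in[0,1]$. By symmetry assume $s\ge t$. Since $(sx,sy)\in E$, the point $\alpha(sx)\in Y$ lies between $0$ and $sy$. By the definition of the rounding, it lies between $0$ and $ty$. So $ty$ lies between $\alpha(sx)$ and $sy$, and $(sx,ty)\in E$. □

## 3 An obstruction to convergence

**Definition 3** A *state* is a triple $s=(i,t,\sigma)$, where $i$ is a coordinate, $t\in\mathbb R$ and $\sigma\in\{+,-\}$. Its *opposite* is $-s=(i,t,-\sigma)$. An open interval is *$(i,\sigma)$-directed* for $f$ if $\sigma(f_i(u)-u)>0$ at all but finitely many of its points $u$.

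Whenever $p$ is regular and $\nu_i\nu_j\nu_l\ne0$ at $p$ for distinct $i,j,l$, we draw an *arrow*
$$(i,p_i,\operatorname{sgn}\nu_i)\longrightarrow(j,p_j,-\operatorname{sgn}\nu_j)$$
with *gain* $|\nu_i/\nu_j|$.

**Lemma 4** *Let $(i,t,\sigma)\to(j,t',\tau)$ be an arrow with gain greater than $\lambda>0$. There are $r,C>0$ with the following property. Suppose that $f$ is admissible, $\delta(f)\le r$, and $(t-r,t+r)$ contains an $(i,\sigma)$-directed interval of radius $h$. Then there is a $(j,\tau)$-directed interval of radius $\lambda h$ whose center is within $C\delta(f)$ of $t'$.*

*Proof* Near the point $p$ defining the arrow, $\partial S$ is a $C^1$ graph $x_j=\chi(x_i,w)$, where $w$ collects the other coordinates. Let $J$ be the given interval and $u$ its center. Since $\nu_l\neq0$, adjusting the $l$-th coordinate of $p$ gives $w'$ with $\chi(u,w')=t'$. The adjustment tends to zero with $r$.

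Replace the coordinates of $w'$ by the nearest nodes, obtaining $w$. Then $|\chi(u,w)-t'|\le C\delta(f)$. For small $r$, the derivative of $\chi(\cdot,w)$ exceeds $\lambda$ in modulus on $J$, and $\nu_i,\nu_j$ keep their signs. By (4), $\chi(J,w)$ is $(j,\tau)$-directed. □

**Lemma 5** *Suppose that there are arrows $s\to s'\to s$ whose gains have product greater than $1$. Suppose also that from each of $s$ and $-s$ some pair of opposite states can be reached along arrows. Then the meshes of admissible roundings are bounded away from zero, and $\inf_ne_n>0$.*

*Proof* Assume that a sequence of admissible roundings has meshes $\delta\to0$. Call a state $(i,t,\sigma)$ *firm* if some fixed neighborhood of $t$ is $(i,\sigma)$-directed for all but finitely many members of the sequence. By Lemma 4, firmness passes along arrows. Opposite states cannot both be firm. We therefore get a contradiction once we show that $s=(i,t,\sigma)$ or $-s$ is firm along a subsequence.

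Apply Lemma 4 to the two arrows, with $\lambda_1\lambda_2>1$ and a common $r$. Fix $h_0>0$ with $(1+\lambda_1)h_0<r/2$. If $(t-h_0,t+h_0)$ is $(i,-\sigma)$-directed infinitely often, we are done.

Otherwise this interval eventually contains an $(i,\sigma)$-directed interval, of some radius $h\le h_0$. When $\delta$ is small, following both arrows gives an $(i,\sigma)$-directed interval of radius $\min(h_0,\lambda_1\lambda_2h)$, centered within $C\delta$ of $t$. The bound on the center is restored each time, so the step can be repeated until the radius is $h_0$. Hence $s$ is firm.

The assertion about $e_n$ follows from Lemma 1. □

Now let $k\ge3$, and let $\partial S$ be of class $C^2$ with positive Gaussian curvature. Let $p$ maximize $x_1$ on $S$, and let $q$ be the other end of the chord through $p$ parallel to the first axis. Fix $x_l=p_l$ for $l\ge4$ and write $(y,z)=(x_2,x_3)$. Near $p$, the boundary has the form $x_1=-\Gamma(y,z)$. At $(p_2,p_3)$ the gradient of $\Gamma$ vanishes and its Hessian is positive definite.

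**Lemma 6** *Suppose that $\nu_2(q)\nu_3(q)\ne0$. Suppose also that $\Gamma_{yz}\ne0$ wherever $\Gamma_y\Gamma_z=0$ in some punctured neighborhood of $(p_2,p_3)$. Then the assumptions of Lemma 5 hold.*

*Proof* After reflections, $\nu_2(q),\nu_3(q)<0$. Also $\nu_1(q)\neq0$, since the chord meets the interior of $S$. Take a small open rectangle $I\times J$ around $(p_2,p_3)$. The boundary near $q$ supplies arrows
$$(3,z,-)\to(2,y,+),\qquad(2,y,-)\to(3,z,+)\qquad(y\in I,\ z\in J),\tag{5}$$
with gains bounded below by a positive constant.

Near $p$, the first three components of the normal are proportional to $(1,\Gamma_y,\Gamma_z)$, and $\nabla\Gamma(I\times J)$ is a neighborhood of $0$. Choose $(y_1,z_1)$ with $\Gamma_y,\Gamma_z>0$ and $\Gamma_y/\Gamma_z$ large. This gives an arrow $s=(2,y_1,+)\to(3,z_1,-)$, which together with (5) forms the required cycle. By (5), all the states $(2,y,+)$, $y\in I$, are reachable from $s$, and all the states $(3,z,+)$, $z\in J$, are reachable from $-s$.

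Choose $(y_2,z_2)$ with $\Gamma_y>0=\Gamma_z$. Then $\Gamma_z(\cdot,z_2)$ changes sign at $y_2$. So arrows lead from states $(2,y,+)$, with $y$ near $y_2$, to both $(3,z_2,+)$ and $(3,z_2,-)$. Exchanging $y$ and $z$ gives a pair of opposite states reachable from $-s$. □

## 4 Ellipsoids with two coupled coordinates

In this section $k\ge3$, $0<\rho<1$, $\beta=\sqrt{1-\rho^2}$ and
$$S=\{(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{k-2}:x^2-2\rho xy+y^2+|z|^2\le1\},\tag{6}$$
where $|z|$ is the Euclidean norm.

**Theorem 1** *If an admissible rounding of (6) has a sufficiently small mesh $\delta$, then its grid discretization has $n\ge\exp(c\log^2(1/\delta))$ atoms.*

The proof needs three auxiliary assertions. We fix the rounding, put $L=\log(1/\delta)$, and take $\delta$ small throughout.

Let $\mathcal R$ be the set of numbers $R=\beta^{-1}\sqrt{1-|z|^2}$, where $z$ is a vector of nodes with $|z|<1$. Every point of $[0,1/\beta]$ is within $C\sqrt\delta$ of $\mathcal R$. The section of $S$ at $z$ is the ellipse $|y-\rho x|\le\beta\sqrt{R^2-x^2}$. Its boundary contains the graph of
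$$\varphi_R(x)=\rho x-\beta\sqrt{R^2-x^2},\qquad\beta R<x<R.$$
This function maps $(\beta R,R)$ onto $(0,\rho R)$, and it satisfies $\varphi_R(x)<\rho x$ and $\varphi_R'>\rho$.

We pass to logarithmic coordinates. Put $\mathcal A=\log\mathcal R$ and
$$\psi_a(u)=\log\varphi_{e^a}(e^u)=a+\Psi(\sqrt{a-u}),\qquad a+\log\beta<u<a.\tag{7}$$
Here $\Psi(w)=\log\big(\rho e^{-w^2}-\beta\sqrt{1-e^{-2w^2}}\big)$ extends holomorphically from small $w>0$ to a neighborhood of $0$, with $\Psi(0)=\log\rho$ and $\Psi'(0)<0$. We have $\psi_a(u)<u$ and $\psi_a'>1$, and $\psi_a'(u)\asymp(a-u)^{-1/2}$ for $u$ near $a$. The density of $\mathcal R$ gives:
$$\text{every open interval of length }\delta^{1/4}\text{ in }[-L/8,\log(1/\beta)]\text{ contains two points of }\mathcal A.\tag{8}$$

For $i=1,2$, let $U_i=\{t>0:f_i(t)\ge t\}$. By (3), $U_i$ contains all positive nodes of $f_i$. Put $V_i=\log U_i$ and $V=V_1\cup V_2$.

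**Lemma 7** *For $a\in\mathcal A$, the map $\psi_a$ sends the points of $V_i$ in its domain into $V_{3-i}$. Moreover, there is $c_0>0$ such that every interval contained in $V_i\cap[-L/16,-1]$ has length at most $\exp(-c_0L^2)$.*

*Proof* The first two components of the normal are $x-\rho y$ and $y-\rho x$. On the graph of $\varphi_R$, the first is positive and the second is negative. For $R\in\mathcal R$, inequality (4) holds on the whole graph, including the cuts, because $\varphi_R$ is increasing and $f_1,f_2$ are right-continuous. Thus $x\in U_1$ implies $\varphi_R(x)\in U_2$. By symmetry, the first assertion follows.

Suppose that an open interval in $U_1$ contains two points $R<R'$ of $\mathcal R$. Applying $\varphi_{R'}$ shows that $(\rho R,\rho R')\subset U_2$. Consider the boundary points of the section with parameter $R$ which are near $(R,\rho R)$ and have $y>\rho R$. They satisfy $x\in U_1$ and $y\in U_2$, and both normal components are positive. All but finitely many of them violate (4), which is a contradiction. The same argument applies to $U_2$.

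By (8), an open interval in $V_i\cap[-L/8,-1]$ therefore has length at most $\delta^{1/4}$. Choose $a\in\mathcal A$ within $\delta^{1/4}$ to the right of it. Then $\psi_a$ maps it into $V_{3-i}$, stretches it by at least $c\delta^{-1/8}$, and moves it left by at most $C$. Starting in $[-L/16,-1]$, this can be repeated $\lfloor cL\rfloor$ times, and the bound follows. □

It remains to find many separated points in $V$. Fix $N=100$, write $\mathbf 1=(1,\dots,1)$, and let $D(u,r)$ denote an open complex disc. For $\mathbf a\in\mathbb R^N$ put
$$b_{\mathbf a}=\psi_{a_N}\circ\dots\circ\psi_{a_1}.$$
Note that $b_{\mathbf a+u\mathbf 1}(u+v)=u+b_{\mathbf a}(v)$.

**Lemma 8** *There are an open cube $\Lambda\subset\mathbb R^N$ and $r>0$, depending only on $\rho$, with the following properties. For $\mathbf a\in\Lambda$, the map $b_{\mathbf a}$ is defined on $(-r,r)$ and extends univalently to $D(0,r)$, with $|b_{\mathbf a}'|\asymp1$. Moreover,*
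$$\max_{0\le j<N}|b_{\mathbf a}^{(j)}(0)-b_{\tilde{\mathbf a}}^{(j)}(0)|\ge c|\mathbf a-\tilde{\mathbf a}|\qquad(\mathbf a,\tilde{\mathbf a}\in\Lambda).\tag{9}$$

*Proof* Choose $a_N$ arbitrarily. Going backwards, choose $a_j$ so that $a_j+\log\rho$ lies in the domain of $\psi_{a_N}\circ\dots\circ\psi_{a_{j+1}}$. Then the domain of $\psi_{a_N}\circ\dots\circ\psi_{a_j}$ is a nonempty open interval with right endpoint $a_j$.

Put $u_0=u$, $u_j=\psi_{a_j}(u_{j-1})$ and $r_j=1/\psi_{a_j}'(u_{j-1})\in(0,1)$. Since $\partial_a\psi_a=1-\psi_a'$,
$$\frac{\partial b_{\mathbf a}/\partial a_j}{b_{\mathbf a}'}=r_1\cdots r_{j-1}(r_j-1).$$
These $N$ functions of $u$ are linearly independent. Indeed, in a linear relation let $u\uparrow a_1$. Then $r_1\to0$, so the first coefficient vanishes. Dividing by $r_1$ leaves a relation of the same form in the variable $u_1$. By analyticity it holds up to $a_2$, and the argument repeats.

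The Wronskian of linearly independent analytic functions is not identically zero. After a translation, the Wronskian of the functions $\partial b_{\mathbf a}/\partial a_j$ is therefore nonzero at $0$. It is the Jacobian determinant of $\mathbf a\mapsto(b_{\mathbf a}^{(j)}(0))_{0\le j<N}$, so the inverse function theorem gives (9). The other assertions hold for small $\Lambda$ and $r$ by analyticity. □

Put
$$\theta=\delta^{1/100000},\qquad\kappa=\theta^N=\delta^{1/1000}.$$
Let $\mathcal A'$ be a maximal $\kappa^{24}$-separated subset of $\mathcal A$. Let $\Lambda_0$ be the cube concentric with $\Lambda$ of half its side. We define two kinds of *steps* at a point $u\in[-L/16,-1]$.

- The *fold* at $u$ is $\psi_a$, where $j=\lfloor u/\theta^2\rfloor$ and $a$ is a point of $\mathcal A\cap[(j+2)\theta^2,(j+3)\theta^2]$ fixed in advance for each $j$. Thus $\theta^2<a-u\le3\theta^2$ and $\psi_a'(u)\asymp1/\theta$.
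- A *block* at $u$ is any $b_{\mathbf a}$ with $\mathbf a\in(\mathcal A')^N\cap(u\mathbf 1+\Lambda_0)$. The coordinates of points of this cube lie between $u-C$ and $\log(1/\beta)$, because the composition is defined at $u$. By (8), there are at least $(c\kappa^{-24})^N\ge\kappa^{-2399}$ blocks at $u$.

A *round* consists of $N$ folds followed by one block, each step being taken at the current image of the starting point. It has derivative $\asymp1/\kappa$ at that point and moves it left by at most a constant $C_1$. A *word* of length $\ell$ is a sequence of $\ell$ successive rounds.

We need the following distortion bound. If $F$ is a composition of consecutive steps of a word, starting at $u$, then
$$F\text{ extends univalently to }D\big(u,c\theta/F'(u)\big),\text{ with values in }D(F(u),\theta).\tag{10}$$
The constant does not depend on the number of steps.

To see this, note that the inverse of a fold is $v\mapsto a-(\Psi^{-1}(v-a))^2$. On a disc of radius $c'\theta$ around the image point, $\Psi^{-1}(v-a)$ stays within $\theta/2$ of a number in $[\theta,2\theta]$. So the inverse is univalent on that disc and maps it into a disc of radius $3\theta^2$. The inverse of a block is univalent and $C$-Lipschitz on a disc of fixed radius. No two blocks are adjacent, so the inverses can be composed, and $F^{-1}$ is univalent on $D(F(u),c''\theta)$. Now (10) follows from Koebe's theorem: the image of $D(v,r)$ under a univalent map $h$ contains $D(h(v),r|h'(v)|/4)$ (Rudin 1987, Theorem 14.14).

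A *$\gamma$-cluster* is a set $T=\{u_1<\dots<u_N\}\subset V$ whose pairwise distances lie in $[\gamma^2,\gamma]$.

**Lemma 9** *Let $\gamma\le\kappa^{84}$, $\ell=\lfloor\log\gamma/(3\log\kappa)\rfloor$ and $\varepsilon=\gamma^{201}$. Let $T\subset[-L/16+C_1\ell,-1]$ be a $\gamma$-cluster. Then $V\cap[u_1-C_1\ell,u_N]$ meets at least $\gamma^{-3}$ of the intervals $[j\varepsilon,(j+1)\varepsilon)$, $j\in\mathbb Z$.*

*Proof* We have $\ell\ge28$ and $\kappa^{4\ell}\le\gamma\le\kappa^{3\ell}$. Consider words of length at most $\ell$ starting at $u_1$. Every initial part $F$ of such a word has $F'(u_1)\le\kappa^{-2\ell}$. By (10) and the Schwarz lemma, $F([u_1,u_N])$ has diameter $O(\kappa^\ell)=o(\theta^2)$. Inductively, every step is defined on the whole image of $[u_1,u_N]$. By Lemma 7, the words map $T$ into $V$.

*Claim.* If words of the same length differ pairwise by at most $\varepsilon$ on $T$, then they have at most $\kappa^{-787}$ different last rounds.

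To prove the claim, fix one word $W^*$ of the family and put $E=(W^*)'(u_1)\ge1$. For any word $W$, (10) shows that the difference quotient between $u_1$ and $u_N$ is $W'(u_1)(1+o(1))$. Within the family, these quotients differ by at most $2\varepsilon/\gamma^2$. Hence $W'(u_1)\asymp E$ throughout the family.

Write $W=b\circ\Phi\circ F$, where $b$ is the last block and $\Phi$ consists of the last $N$ folds. Then $F'(u_1)\asymp\kappa E$. By (10), the function
$$\hat F(\zeta)=F(u_1+\theta^2\zeta/E)$$
is univalent for $|\zeta|<c/(\kappa\theta)$, and $|\hat F-\hat F(0)|\le\theta$ there. Its Taylor coefficient of order $j\ge1$ is therefore at most $\kappa^j$ in modulus. On the unit disc, $|\hat F-\hat F(0)|\le C\kappa\theta^2$.

Classify the words by $\Phi$ and by the Taylor coefficients of $\hat F$ of orders $0,\dots,27$, each rounded to a multiple of $\kappa^{28}$. All steps of the last round occur within $C$ of $W^*(u_1)$. Thus there are $O(\theta^{-2N})=O(\kappa^{-2})$ possible $\Phi$, and $O(\kappa^{-2-28^2})\le\kappa^{-787}$ classes. We show that two words $W,\tilde W$ in one class have the same last block.

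On the unit disc, the functions $\hat F$ of the two words differ by $O(\kappa^{28})$. By (10), $\Phi$ is univalent, with $|\Phi'|\le C/\kappa$, on $D(\hat F(0),c\kappa\theta)$. This disc contains the images of the unit disc under both functions. Let $G=\Phi\circ\hat F$, and define $\tilde G$ likewise. On the unit disc, $G$ is univalent and
$$G'(0)\asymp\theta^2,\qquad|G-G(0)|\le C\theta^2,\qquad|G-\tilde G|\le C\kappa^{27}.\tag{11}$$

The function $H=b\circ G-\tilde b\circ\tilde G$ is holomorphic and $O(1)$ on the unit disc. It has modulus at most $\varepsilon$ at the points $\zeta_i=E(u_i-u_1)/\theta^2$. These points are $\gamma^2$-separated and satisfy $|\zeta_i|\le\kappa^{27}$. Write
$$H(\zeta)=Q(\zeta)+H_1(\zeta)\prod_{i=1}^N(\zeta-\zeta_i),$$
where $Q$ is the Lagrange interpolation polynomial. The coefficients of $Q$ are $O(\varepsilon\gamma^{-2(N-1)})=O(\gamma^3)$, and $H_1=O(1)$ by the maximum principle. So the Taylor coefficients of $H$ of order less than $N$ are $O(\kappa^{27})$. By (11), the same holds for $(b-\tilde b)\circ G$.

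By Koebe's theorem, $G^{-1}$ maps $D(G(0),c\theta^2)$ into the unit disc. Compose the Taylor polynomial of $(b-\tilde b)\circ G$ of degree $N-1$ with $G^{-1}$, and apply Cauchy's estimates. This gives
$$|(b-\tilde b)^{(j)}(G(0))|\le C\kappa^{27}\theta^{-2N}=C\kappa^{25},\qquad0\le j<N.$$
Both parameter vectors lie in $G(0)\mathbf 1+\Lambda$, so by (9) they differ by $O(\kappa^{25})$. Since $\mathcal A'$ is $\kappa^{24}$-separated, they coincide. This proves the claim.

Every $\psi_a$ increases distances. Words of the family with the same last round therefore still differ by at most $\varepsilon$ on $T$ after that round is removed. By induction, a cube of side $\varepsilon$ contains the vector $(W(u_1),\dots,W(u_N))$ for at most $\kappa^{-787\ell}$ words of length $\ell$.

There are at least $\kappa^{-2399\ell}$ words of length $\ell$. Their vectors thus occupy at least $\kappa^{-1200\ell}$ cubes of the $\varepsilon$-grid in $\mathbb R^{100}$. The coordinates of these vectors occupy at least $\kappa^{-12\ell}\ge\gamma^{-3}$ intervals. □

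*Proof of Theorem 1* We first show that the set $Z=V\cap[u_1-C_1\ell,u_N]$ in Lemma 9 contains a smaller cluster. Let $M(r)$ be the largest size of an $r$-separated subset of $Z$. Then $M(\gamma^2)\le L\gamma^{-2}$ and $M(\gamma^{256})\ge\gamma^{-3}/2$. Since $L\gamma$ is small, some $r\in\{\gamma^2,\gamma^4,\gamma^8,\dots,\gamma^{128}\}$ satisfies $M(r^2)\ge2NM(r)$. The set $Z$ is covered by $2M(r)$ intervals of length $r$, so one of them contains an $r$-cluster.

The positive nodes belong to $U_1\cup U_2$, and $\delta=o(\kappa^{84})$. Hence $[-2,-1]$ contains a $\gamma_0$-cluster with $\gamma_0=\kappa^{84}$. Choose $c_1>0$ with $700C_1c_1<1/20$ and $201c_1<c_0$. Apply Lemma 9 repeatedly, obtaining $\gamma_{t+1}\in[\gamma_t^{128},\gamma_t^2]$, as long as $\gamma_t\ge\exp(-c_1L^2)$.

The numbers $\log(1/\gamma_t)$ at least double, so the word lengths used sum to at most $700c_1L$. The total movement to the left is thus at most $L/20$, and the assumption of Lemma 9 on the position of the cluster always holds.

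The last $\gamma$ used satisfies $\gamma^{128}<\exp(-c_1L^2)\le\gamma$. Consequently $V\cap[-L/16,-1]$ meets at least $\exp(3c_1L^2/128)$ grid intervals of length $\gamma^{201}>\exp(-c_0L^2)$.

On the other hand, the node of a cell meeting the interior of $S_i$ is a coordinate of an atom, and each node serves at most two cells. Each cell contributes at most one interval, possibly a single point, to $U_i$. So $V\cap[-L/16,-1]$ is a union of at most $4n$ such intervals. By Lemma 7, each meets at most two grid intervals. Hence $8n\ge\exp(3c_1L^2/128)$. □

## 5 Convergence rates and lower bounds on the expected loss

Assumptions (a) and (b) remain in force.

**Theorem 2** *If $k=2$, then $e_n\asymp n^{-1/2}$.*

*Proof* The lower bound is in Lemma 1. For the upper bound, assume $[-r,r]^2\subset S\subset[-R,R]^2$, and use the maps of Lemma 3 with $E=S$.

Let $x\in(1-d)S_1$, where $0<d\le1$, and choose $y$ with $(x,y)\in(1-d)S$. By convexity, $(x,y)+d[-r,r]^2\subset S$. So either $\alpha(x)=0$, or $\alpha(x)$ has the sign of $y$ and modulus at most $|y|-dr$. In the latter case, $\alpha(x)\in(1-d(1+r/R))S_2$. The same holds for $\alpha^*$. Hence the chain $x,\alpha(x),\alpha^*(\alpha(x)),\dots$ reaches $0$ after $O(1+\log(1/d))$ steps.

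Start such chains from the endpoints of $(1-j/m)S_i$, for $j=1,\dots,m$ and $i=1,2$. Their total length is $O\big(\sum_j(1+\log(m/j))\big)=O(m)$. Their points form sets $X,Y$ satisfying Lemma 3. The resulting rounding is admissible, has $O(m^2)$ atoms, and moves each point of $S$ by $O(1/m)$. □

**Theorem 3** *Let $S=\{x:x^\top Ax\le1\}$, where $A$ is symmetric and positive definite. Let $s$ be the number of coupled coordinates.*

*(i) If $s=0$ or $k\le2$, then $e_n\asymp n^{-1/k}$.*

*(ii) If $s=2$ and $k\ge3$, then for all large $n$*
$$\exp(-C\sqrt{\log n})\le e_n\le\exp(-c\sqrt{\log n}).$$

*(iii) If $s\ge3$, then $\inf_ne_n>0$.*

The cases are exhaustive, because $s=1$ is impossible.

*Proof* (i) If $s=0$, rounding towards zero onto multiples of $1/m$ is admissible. The rest follows from Lemma 1 and Theorem 2.

(ii) We may assume that $S$ is (6). Theorem 1 and Lemma 1 give the lower bound.

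For the upper bound, round the coordinates of $z$ towards zero onto multiples of $1/m$. An interior point of $S$ then lands in a section
$$E_\lambda=\{x^2-2\rho xy+y^2\le\lambda\},\qquad\lambda\in\{1/m^2,2/m^2,\dots,1\}.$$
Let $\alpha_\lambda=\alpha_\lambda^*$ be the map of Lemma 3 for $E_\lambda$. The fiber over $x$ is centered at $\rho x$, so $|\alpha_\lambda(x)|\le\rho|x|$. Also $\alpha_\lambda(x)=0$ for $|x|\le1/m$. Thus every chain of these maps reaches $0$ in $O(\log m)$ steps.

The closure $X$ of $S_1\cap m^{-1}\mathbb Z$ under all the $\alpha_\lambda$ therefore has at most $\exp(C\log^2m)$ points. Round $x$ and $y$ towards zero onto $X$. By Lemma 3, the resulting rounding is admissible. It has at most $\exp(C\log^2m)$ atoms and error at most $k/m$.

(iii) Normalize $A_{ii}=1$ and take $\nu(x)=Ax$. Suppose first that some row has two nonzero off-diagonal entries, say $A_{12}A_{13}\neq0$. In Lemma 6 we have $q=p-t(1,0,\dots,0)$ with $t>0$, so $\nu_2(q)\nu_3(q)=t^2A_{12}A_{13}\ne0$. Also $\Gamma_z=\nu_3/\nu_1$. At a point where $\Gamma_z=0$, this gives
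$$\Gamma_{yz}=(A_{23}-A_{13}\Gamma_y)/\nu_1.$$
In a punctured neighborhood of $(p_2,p_3)$, the number $\Gamma_y$ is small and nonzero at such points. So $\Gamma_{yz}\neq0$ there, whether or not $A_{23}=0$. The case $\Gamma_y=0$ is symmetric, and Lemmas 6 and 5 apply.

Otherwise each row has at most one nonzero off-diagonal entry, and we may assume $A_{12}A_{34}\ne0$. At the boundary points $(0,u,0,v,0,\dots,0)$, where $u^2+v^2=1$, the normal is $(A_{12}u,u,A_{34}v,v,0,\dots,0)$. The points with $uv\ne0$ supply arrows of every positive gain, in both directions, between $(1,0,\sigma)$ and $(3,0,\tau)$ for all signs $\sigma,\tau$. Lemma 5 applies. □

For smooth bodies, the last case is the typical one.

**Theorem 4** *Let $k\ge3$, and let $B\subset\mathbb R^k$ be a convex body whose boundary is of class $C^2$ with positive Gaussian curvature. For an open dense set of invertible linear maps $T$, every $P$ satisfying (b) on $S=TB$ has $\inf_ne_n>0$.*

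*Proof* Regard $T$ as the choice of a basis $v_1,\dots,v_k$ in which $B$ is written. By Lemmas 6 and 5, it suffices that
$$\nu(q)\cdot v_2\ne0,\qquad\nu(q)\cdot v_3\ne0,\qquad\mathrm{II}_p(v_2,v_3)\ne0,$$
where $\mathrm{II}_p$ is the second fundamental form at $p$. These conditions are open in the basis.

For density, keep $H=\operatorname{span}(v_2,\dots,v_k)$ fixed. Exactly two boundary points, $p$ and $p'$, have tangent hyperplanes parallel to $H$. Perturb $v_1$ so that it is not parallel to $p-p'$. Then $q\ne p'$, so $\nu(q)$ is not orthogonal to $H$. A small change of $v_2,v_3$ within $H$ now gives all three conditions without moving $p$ or $q$. □

We return to the expected loss. For $K>0$, let $\mathcal G_K$ be the class of problems (1) in which every $g(x,\cdot)$ is finite and $K$-Lipschitz on $S$, and the minimum exists under $P$ and under all finitely supported distributions on $S$.

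**Corollary** *With the infimum taken over all grid discretizations having at most $n$ atoms,*
$$\inf_\Pi\ \sup_{\mathcal G_K}\eta_\Pi=2Ke_n.$$
*Thus Theorems 2–4 also describe the minimax expected loss.*

*Proof* If $\Pi$ is not admissible, the second-stage constraints $y=\xi$, $y\in S$ make the discretized problem infeasible. If $\Pi$ is admissible, (2) gives the upper bound.

For the reverse inequality, use the Arzelà–Ascoli theorem to choose a 1-Lipschitz $h$ with $\mathbb E_\Pi h=0$ and $\mathbb E_Ph=d_W(P,\Pi)$. Let $g(x,\xi)=Kxh(\xi)$ and $\mathcal X=[-1,1]$. Then $x=1$ solves the discretized problem and has loss $2Kd_W(P,\Pi)$. □

In the Corollary, the worst problem may depend on the grid. Our last theorem gives a single linear problem for which all grids fail.

**Theorem 5** *Let $P$ be uniform on the tetrahedron*
$$S=\{\xi\in\mathbb R^3:\ \xi_1+\xi_2+\xi_3\le1,\quad\xi_1+\xi_2+2\xi_3\ge-1,\quad|\xi_1-\xi_2|+\xi_3\le2\}.$$
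*There are $c>0$ and a two-stage linear program, with a random right-hand side and fixed, relatively complete recourse, such that the following holds. For every grid discretization of $P$, either the discretized program is infeasible or each of its solutions has expected loss at least $c$.*

*Proof* The three unit vectors lie in the relative interior of the facet with normal $(1,1,1)$. The points $(-1,0,0)$, $(0,-1,0)$ and $(0,0,-1/2)$ lie in the relative interior of the facet with normal $-(1,1,2)$. These six points supply the arrows $(i,0,\sigma)\to(j,0,-\sigma)$ for all $i\ne j$ and both signs.

The cycle $(1,0,+)\to(3,0,-)\to(1,0,+)$ has gains $1$ and $2$. For either sign there is also a path
$$(1,0,\sigma)\to(2,0,-\sigma)\to(3,0,\sigma)\to(1,0,-\sigma).$$
By Lemma 5, all admissible roundings have mesh at least some $\delta_0>0$.

Let $t_{ij}$ run through the multiples of $\delta_0/6$ in the interior of $S_i$, and put $\tau_{ij}=P(\xi_i\le t_{ij})$. Take first-stage variables $x_{ij}\in S_i$ and the second-stage problem
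$$\min\sum_{i,j}\big(\tau_{ij}y_{ij}^++(1-\tau_{ij})y_{ij}^-\big)\quad\text{subject to}\quad y_{ij}^+-y_{ij}^-=\xi_i-x_{ij},\quad y^\pm_{ij}\ge0.$$
Add the four inequalities defining $S$, written as equations with nonnegative slack variables. The second stage is then feasible exactly when $\xi\in S$. The expected cost is a sum of convex functions of the individual $x_{ij}$, with unique minimizers $t_{ij}$.

An inadmissible grid makes the program infeasible. For an admissible grid, some $S_i$ contains an open interval $I$ of length $\delta_0$ without nodes. The closed middle third of $I$ contains two of the points $t_{ij}$. The $i$-th marginal distribution function of $\Pi$ is constant on $I$, so for one of these two points it differs from $\tau_{ij}$.

For that $j$, the discretized objective has a nonzero derivative in $x_{ij}$ throughout $I$. Every solution therefore has $|x_{ij}-t_{ij}|\ge\delta_0/3$. There are only finitely many pairs $(i,j)$, so the loss is at least a positive constant independent of the grid. □

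*Remark* These bounds concern grids satisfying (3) whose atoms lie in the support. They do not contradict Theorem 1 of Šmíd (2009) if atoms outside the support are allowed. Nor do they contradict his Theorem 3, which asserts only that some approximation schemes exist. They show that, under his assumptions, these schemes cannot in general be the grid discretizations used in the proof.

Two modifications restore the rate $n^{-1/k}$ under (a) and (b).

- One may move each atom of a uniform grid to a nearest point of $S$. This at most doubles $d_W$, but the result need not be a grid discretization.
- If $[-r,r]^k\subset S$, one may round $(1-1/m)\xi_i$ to the nearest multiple of $r/m$. This acts coordinatewise and preserves $S$ by convexity, but it gives up the first condition in (3).

## 6 Conclusion

We studied grid discretizations which respect a convex support, for densities bounded above and below. In the plane they attain the optimal quantization rate. In higher dimensions, ellipsoids show three behaviors: the optimal rate, the rate $\exp(-\Theta(\sqrt{\log n}))$, and no convergence. The last is typical among linear images of a smooth body with positive curvature, and it already occurs for a linear program with three random parameters. The minimax expected loss of grid schemes thus depends on the shape of the support, and not only on Lipschitz constants and marginal tails.

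Our constants are not explicit. A classification of polytopes, and the exact constant in the exponent of Theorem 3(ii), remain open.
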